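# SEPARATING DIAGONAL WIDTH FROM TENSOR TRAIN RANK USING A PATH HESSIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graded controlled differential equations (CDEs) with Tensor Train (TT) couplings can compute path functionals that require exponentially many independent diagonal channels. The existing proof recovers a coefficient tensor from the functional, converts width into CP rank, and bounds that rank by an interleaved matricization. We replace these stages with one induction on the state equations. Differentiating twice at the end of the path removes two levels of a diagonal model and preserves its width. The same operation multiplies the matrix rank of the target by $q=\min(d,R)$, where $d$ is the input dimension and $R$ the bond dimension. This gives the full bound $H\ge q^{\lfloor K/2\rfloor}$ at every depth $K\ge2$. The proof uses only the fundamental theorem of calculus and the fact that a matrix factoring through $\mathbb R^H$ has rank at most $H$.

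## 1 INTRODUCTION

A graded CDE builds each level of its state by integrating the previous level against an input path. In a diagonal model, the channels meet only at the read-out. In the Tensor-Decoupled CDE (TD-CDE) of Anonymous (2027), small matrices mix them between levels. The main theorem of that paper, Theorem 4.1, shows that this mixing can save an exponential factor in width.

Its proof passes from paths to tensors. Chen's identity and a polynomial coefficient extraction show that a functional determines its tensor. Diagonal width is then identified with CP rank, CP rank is bounded below by matricization rank, and a suitable matricization of a witness is computed.

We work with the functionals themselves and allow matrix-valued read-outs. The Hessian of such a diagonal model turns out to be another one on the same channels, so the operation can be repeated until at most one level is left.

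This note makes two contributions:

1. **A proof by one induction:** We prove the separation at full strength, treating even and odd depths together. No identifiability lemma, Chen identity, CP rank or matricization lemma is needed.
2. **Consequences of the same calculation:** We recover the exact width of the witness and the bound for generic TT cores, which the source obtains by citation.

## 2 RELATED WORK

**Tensor Decompositions and Expressivity** Cohen et al. (2016) used matricization to separate deep and shallow networks. Khrulkov et al. (2017) proved the corresponding separation between TT and CP tensors of even order. The matched-pair witness used both here and in Anonymous (2027) is theirs. Kim & Sung (2026, Appendix B) give a short treatment of its binary case, also by matricization. These results do not address iterated integrals, and the only earlier proof of the path statement known to us is that of Anonymous (2027, Appendix I.7).

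**Rank Methods in Algebraic Complexity** Lower bounds from matrices of coefficients or derivatives go back to Nisan (1991) and Nisan & Wigderson (1997). The polynomial analogue of the witness is the product of inner products studied in the latter. Reordering commuting layers is a standard idea for algebraic branching programs (Forbes et al., 2013; Gurjar et al., 2016), and Mignon & Ressayre (2004) used Hessian rank to bound determinantal complexity. Our argument belongs to this tradition.

**Derivatives of Path Functionals** Differentiating a functional by extending its input is the causal derivative of Fliess (1986), who attributes the underlying algebraic operation to Ree. Dupire & Tissot-Daguette (2022) develop the related functional derivatives and their connection with signatures. We prove the one rule we need in Section 3.2.

## 3 METHOD

**Scope.** As in the source theorem, the dynamics are pure integration with constant cores, and representation means equality on all continuous bounded-variation paths $\omega:[0,1]\to\mathbb R^d$. Rescaling time leaves iterated integrals unchanged, so such an equality also holds for paths on any interval $[0,T]$. We regard a state as a path functional by taking its terminal value.

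### 3.1 THE TWO MODEL CLASSES

A tensor $\mathcal W\in(\mathbb R^d)^{\otimes K}$ defines the signature functional

$$F_{\mathcal W}(\omega)=\sum_{i_1,\dots,i_K}\mathcal W_{i_1\cdots i_K}\int_{0<t_1<\cdots<t_K<T}d\omega^{i_1}_{t_1}\cdots d\omega^{i_K}_{t_K}.$$

**TT modules.** The class $\mathcal M_{\rm TT}(K,R)$ consists of the outputs $X^{(K)}$ of

$$X^{(0)}=1,\qquad X^{(k)}_t=\sum_{i=1}^d\int_0^tX^{(k-1)}_sG^{(k)}_i\,d\omega^i_s. \tag{1}$$

Here $G^{(k)}_i\in\mathbb R^{r_{k-1}\times r_k}$, with $r_0=r_K=1$ and all $r_k\le R$. The read-out is absorbed into the last core. Substituting (1) into itself gives $X^{(K)}=F_{\mathcal W}$ with $\mathcal W_{i_1\cdots i_K}=G^{(1)}_{i_1}\cdots G^{(K)}_{i_K}$. By definition, a tensor has TT rank at most $R$ when it factors in this way.

**Diagonal models.** The class $\mathcal M_{\rm Diag}(H)$ consists of linear combinations of $H$ scalar recursions of the form (1), each of depth $K$. Placing the scalar states on a diagonal, we write these as

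$$Z^{(0)}=\mathrm{Id}_H,\qquad Z^{(k)}_t=\sum_{i=1}^d\int_0^tZ^{(k-1)}_sD^{(k)}_i\,d\omega^i_s, \tag{2}$$

where every $Z^{(k)}$ and $D^{(k)}_i$ is a diagonal $H\times H$ matrix. The output is $\mathbf 1^\top Z^{(K)}c$ for some $c\in\mathbb R^H$.

### 3.2 DIFFERENTIATION AT THE ENDPOINT

Let $\omega*\varepsilon e_j$ be the path $\omega$ continued for time $\varepsilon$ with velocity $e_j$. For a scalar- or matrix-valued functional $\Phi$, put

$$\partial_j\Phi(\omega)=\lim_{\varepsilon\downarrow0}\frac{\Phi(\omega*\varepsilon e_j)-\Phi(\omega)}{\varepsilon}.$$

If each $\Psi_{i,t}$ is continuous in $t$ and depends only on the path up to time $t$, then

$$\partial_j\sum_{i=1}^d\int_0^T\Psi_{i,t}\,d\omega^i_t=\Psi_{j,T}. \tag{3}$$

Indeed, the difference quotient is $\varepsilon^{-1}\int_T^{T+\varepsilon}\Psi_{j,t}\,dt$, taken along the continued path. Every integrand below is built from iterated integrals and meets these conditions.

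## 4 THEORETICAL ANALYSIS

### 4.1 DIAGONAL WIDTH VERSUS TT RANK

**Theorem 4.1** (Spatial separation; Anonymous, 2027)**.** *Fix integers $K,d,R\ge2$ and put $q=\min(d,R)$. Some tensor $\mathcal W^\star\in(\mathbb R^d)^{\otimes K}$ of TT rank at most $R$ satisfies*

$$F_{\mathcal W^\star}\in\mathcal M_{\rm TT}(K,R),\qquad F_{\mathcal W^\star}\in\mathcal M_{\rm Diag}(H)\ \Longrightarrow\ H\ge q^{\lfloor K/2\rfloor}.$$

The TT module has at most $KdR^2$ core parameters, so the gap is exponential in the depth. Each pair of levels accounts for one factor of $q$. The proof is in Appendix A.1.

### 4.2 SHARPNESS AND GENERIC CORES

**Corollary 4.2** (Exact width and genericity)**.** *The least diagonal width of the witness in Appendix A.1 is exactly $q^{\lfloor K/2\rfloor}$. The lower bound also holds for Lebesgue-almost every choice of cores in (1) with $r_1=\cdots=r_{K-1}=R$.*

The second assertion is the path version of the generic bound of Khrulkov et al. (2017). It follows by applying their determinant argument to the iterated Hessian. The proof is in Appendix A.2.

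## 5 CONCLUSION

The spatial separation follows from one repeated operation: differentiate twice and commute two diagonal matrices. The witness, the derivative and the use of matrix rank are all known. The simplification comes from matrix-valued read-outs, which let the whole lower bound run on the state equations.

## A PROOFS FOR SECTION 4

Throughout, $n=\lfloor K/2\rfloor$.

### A.1 PROOF OF THEOREM 4.1

**Step (i): the witness.** Define

$$f^{(0)}=1,\qquad f^{(1)}_t=\int_0^td\omega^1_s,\qquad f^{(k)}_t=\sum_{j=1}^q\int_0^t\Big(\int_0^sf^{(k-2)}_u\,d\omega^j_u\Big)d\omega^j_s\quad(k\ge2). \tag{4}$$

The functional $f^{(1)}$ is one scalar level of (1). Passing from $f^{(k-2)}$ to $f^{(k)}$ takes two more levels, with cores $e_j^\top\in\mathbb R^{1\times q}$ and then $e_j\in\mathbb R^{q\times1}$ for $j\le q$, and zero cores for $j>q$. Since $q\le R$, we have $f^{(K)}=F_{\mathcal W^\star}\in\mathcal M_{\rm TT}(K,R)$ for a tensor $\mathcal W^\star$ of TT rank at most $R$.

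**Step (ii): the induction.** Suppose a diagonal model (2) computes $f^{(K)}$. Consider identities, valid on all paths, of the form

$$A\,Z^{(k)}B=f^{(k)}\,\mathrm{Id}_m, \tag{5}$$

with constant matrices $A\in\mathbb R^{m\times H}$ and $B\in\mathbb R^{H\times m}$. By assumption, there is one with $(k,m)=(K,1)$.

Given (5) with $k\ge2$, apply $\partial_j$ and then $\partial_i$, where $i,j\le q$. By (3), the left side becomes $AZ^{(k-2)}D^{(k-1)}_iD^{(k)}_jB$ and the right side becomes $\delta_{ij}f^{(k-2)}\mathrm{Id}_m$. Diagonal matrices commute, so

$$\big(AD^{(k-1)}_i\big)\,Z^{(k-2)}\,\big(D^{(k)}_jB\big)=\delta_{ij}\,f^{(k-2)}\,\mathrm{Id}_m.$$

These $q^2$ equations are the blocks of

$$\begin{pmatrix}AD^{(k-1)}_1\\ \vdots\\ AD^{(k-1)}_q\end{pmatrix}Z^{(k-2)}\begin{pmatrix}D^{(k)}_1B&\cdots&D^{(k)}_qB\end{pmatrix}=f^{(k-2)}\,\mathrm{Id}_{qm}. \tag{6}$$

This is (5) with $(k,m)$ replaced by $(k-2,qm)$.

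After $n$ repetitions, $k\in\{0,1\}$ and $m=q^n$. On the unit segment $\omega^\circ_t=te_1$, $0\le t\le1$, both $f^{(0)}$ and $f^{(1)}$ equal $1$. The right side of (5) then has rank $q^n$, while the left side has rank at most $H$. Hence $H\ge q^n$. □

**Remark A.1** (Relation to matricization)**.** For even $K$, the final matrix agrees, up to ordering, with the identity block exhibited by Khrulkov et al. (2017), so the underlying obstruction is the same. Rule (3) could also be used to shorten the source's identifiability lemma, but that would leave its tensor-rank steps in place. Identity (6) does the work of all these steps at once.

**Remark A.2** (Scope of the argument)**.** Diagonality serves only to move $D^{(k-1)}_i$ past $Z^{(k-2)}$, which is a linear combination of products of lower-level cores. The proof therefore applies unchanged to real or complex $H\times H$ cores whenever cores at different levels commute, even if they are not diagonalizable. Like the source theorem, it makes no claim about nonlinear gates or stacks with arbitrary mixing between layers.

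### A.2 PROOF OF COROLLARY 4.2

**Exact width.** Expanding the sums in (4) writes $f^{(K)}$ as a sum of $q^n$ coordinate iterated integrals. One scalar channel computes each of them, so the lower bound is attained.

**Genericity.** Let $\nabla^2\Phi$ be the block matrix $(\partial_i\partial_j\Phi)_{i,j\le q}$, and set

$$P(\mathcal W)=\det\Big[\big((\nabla^2)^nF_{\mathcal W}\big)(\omega^\circ)\Big].$$

The derivatives exist by (3). The entries of this $q^n\times q^n$ matrix are linear in $\mathcal W$, so $P$ is a polynomial.

The calculation of the left side of (6) shows that $\nabla^2$ sends any functional $AZ^{(k)}B$ with $k\ge2$ to one of the form $A'Z^{(k-2)}B'$. Hence $P(\mathcal W)=0$ whenever $F_{\mathcal W}\in\mathcal M_{\rm Diag}(H)$ with $H<q^n$. The calculation of the right side gives $P(\mathcal W^\star)=1$.

The witness cores can be padded with zeros so that every inner bond has size $R$. Thus $P$, viewed as a polynomial in the core entries, is not identically zero. Its zero set therefore has Lebesgue measure zero. □
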